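\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ko}{\mathcal{K}^{\circ}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\D}[2]{D_R(#1\,\|\,#2)}
\newcommand{\Dr}[2]{D_r(#1\,\|\,#2)}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\artanh}{artanh}

\title{Tight Bounds on the Cost of Approximation in Online Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately must the subproblems of online mirror descent (OMD) be solved?
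Schlisselberg, Sherman, Koren and Mansour showed that polynomially small errors are harmless for the log-barrier and Tsallis regularizers on polytopes in the simplex, but not for negative entropy. They asked for a theory covering general regularizers and domains, and self-concordant barriers in particular.
We identify one geometric quantity that bounds the cost of $\eps$-approximate updates from above for general regularizers, and from below for every Legendre regularizer.
For the log-barrier and Tsallis regularizers in dimension $d$, it enlarges the known error tolerance by a factor of at least $d^2$, on all convex subsets of the simplex that contain the uniform distribution. We prove that the resulting excess regret is optimal jointly in the dimension, horizon, step size and error.
For any self-concordant barrier, the excess regret after $T$ rounds is at most $6T^2\sqrt\eps$, and the dependence on $T$ and $\eps$ is optimal for every such barrier.
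For negative entropy on subsets of the simplex, we show that the worst-case tolerance at step size $\eta$ is $e^{-\Theta(d\eta T)}$, and that a single inexact step can cause linear regret even when the loss never changes.
\end{abstract}

\section{Introduction}

Mirror descent \citep{NY83,BT03} adapts first-order optimization to the geometry of a problem through the choice of a regularizer $R$. In its online form (OMD), a learner holding a point $w_t$ of a convex set $\K$ observes a loss vector $\ell_t$ and moves to the minimizer over $\K$ of
\begin{equation}\label{eq:omd}
 \phi_t(w)=\eta\ip{\ell_t}{w}+\D{w}{w_t},
\end{equation}
where $\eta>0$ is the step size and $D_R$ is the Bregman divergence. This minimizer usually has to be computed numerically, to within some error $\eps$ in objective value. The output becomes the center of the next subproblem, so errors accumulate.

\citet{SSKM} discovered that the effect on regret depends strongly on $R$. Their central result concerns separable regularizers whose second derivative grows like $x^{-\nu}$. Negative entropy ($\nu=1$) needs $\eps$ to be exponentially small in $\eta T$. For $\nu>1$, on polytopes inside the simplex $\Delta_d$, the usual regret bound survives once
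\begin{equation}\label{eq:old}
 \eps\lesssim \eta^4\,(d\eta T+d^{\nu-1})^{-p},\qquad p=\frac{\nu}{\nu-1}.
\end{equation}
No lower bound matching \eqref{eq:old} was known. General regularizers and geometries were left open, with self-concordant barriers singled out.

In this work we replace \eqref{eq:old} by the optimal condition. We derive it from a general theorem, which comes with a general lower bound, and the same method settles the self-concordant case.

\subsection{Summary of contributions}

We say that $\eps$ is \emph{tolerated} if all $\eps$-approximate trajectories have regret at most $\D{u}{w_1}/\eta+O(\eta T)$ against every comparator $u$. Table~\ref{tab} lists the tolerances we obtain.

\begin{itemize}
\item We define an \emph{error modulus} $\Gamma(\rho)$ from the behavior of $R$ along lines. Errors add at most $T\,\Gamma(4\eta T)/\eta$ to the regret bound (Theorem~\ref{thm:ub}). Conversely, for every Legendre regularizer on every compact convex set, losses of bounded range can force regret $\frac T8\min\{1,\Gamma(\eta T/8)/\eta\}$ (Theorem~\ref{thm:lb}).

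\item For $\nu>1$ we determine the excess regret up to constants (Theorems~\ref{thm:nu-ub} and~\ref{thm:nu-lb}). On the simplex, and on its convex subsets when $\nu\ge2$, the dimension disappears from \eqref{eq:old}. On subsets with $\nu<2$, the factor $d^{-p}$ improves to $d^{2-p}$ and no further.

\item For self-concordant barriers on arbitrary convex bodies the excess regret is $O(T^2\sqrt\eps)$, with no dependence on the dimension or the barrier parameter. For each fixed barrier, $\widetilde O(\sqrt T)$ regret is possible exactly when $\eps=\widetilde O(T^{-3})$ (Theorem~\ref{thm:sc}). With i.i.d.\ losses, errors of order $T^{-2}$ suffice (Theorem~\ref{thm:sc-iid}).

\item For negative entropy on subsets of the simplex, the worst-case tolerance is $e^{-\Theta(d\eta T)}$ up to polynomial factors (Theorem~\ref{thm:ent}). For stochastic losses on such subsets, we raise the $\widetilde\Omega(T^{2/3})$ lower bound of \citet{SSKM} to $\Omega(T)$ for all $\eta\le1$ (Theorem~\ref{thm:const}).
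\end{itemize}

The earlier analysis keeps all coordinates away from zero and then pays for the largest curvature of $R$ in that region. We pay only for the curvature in the direction of the comparator $u$. This curvature is controlled by $\D{u}{w_t}$, the potential that the regret analysis already tracks. The argument therefore needs no coordinates and no description of $\K$.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Regime}&\textbf{Decision set}&\textbf{Regularizer}&\textbf{Previously}&\textbf{This work}\\
\midrule
Adversarial&simplex&$\nu$-barrier, $\nu>1$&$\eta^4(d\eta T)^{-p}$&$\eta^4(\eta T)^{-p}$\\
Adversarial&simplex subset&$\nu$-barrier, $\nu\ge2$&$\eta^4(d\eta T)^{-p}$&$\eta^4(\eta T)^{-p}$\\
Adversarial&simplex subset&$\nu$-barrier, $1<\nu<2$&$\eta^4(d\eta T)^{-p}$&$d^2\eta^4(d\eta T)^{-p}$\\
Adversarial&simplex subset&negative entropy&none&$e^{-\Theta(d\eta T)}$\\
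Adversarial&convex&self-concordant&none&$\eta^2T^{-2}$\\
Stochastic&convex&self-concordant&none&$T^{-2}$\\
\bottomrule
\end{tabular}
\caption{Errors known to be tolerated, with $p=\nu/(\nu-1)$. The first three rows take $\eta T\gtrsim d^{\nu-1}$. The last row concerns expected regret at $\eta=\widetilde\Theta(T^{-1/2})$. Each row is accompanied by a lower bound.}
\label{tab}
\end{table}

\subsection{Related work}

The closest work is \citet{SSKM}, whose theorems we cite by their arXiv numbers. To our knowledge their bounds are the best available in this error model. We borrow three ideas from them: turning an error in value into an approximate first-order condition, freezing the iterate at a point of high curvature, and building a polytope in which many coordinates jointly push one coordinate down to $e^{-\Omega(d)}$.

Earlier analyses of inexact online updates assume a Euclidean or smooth regularizer \citep{Dixit19,Choi23}, or shrink the domain away from the boundary \citep{Dick14}. Offline, inexact proximal gradient methods were analyzed by \citet{Schmidt11}. Bregman versions have been studied under stopping rules based on approximate stationarity \citep{YT21,MP26}.

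Self-concordant barriers \citep{NN94} entered online learning with \citet{AHR08}. \citet{GM23} allow inexact Newton steps with such barriers. Their iterates track follow-the-regularized-leader, whose objective does not inherit past errors. \citet{DMT26} give tight rates for offline mirror descent with logarithmic barriers and exact steps.

The slack defined in Section~\ref{sec:general} is the classical $\eps$-directional derivative of $\D{\cdot}{w}$. Lemma~\ref{lem:dual} is its standard duality with the $\eps$-subdifferential \citep[Chapter~XI]{HL93}.

\section{Preliminaries}

Let $\K\subset\R^d$ be a compact convex set with more than one point, and let $V=\mathrm{span}(\K-\K)$. Fix a norm in which $\K$ has diameter at most $2$. Losses and gradients matter only as functionals on $V$, so we identify vectors that agree on $V$ and put $\|g\|_*=\max\{\ip gz: z\in V,\ \|z\|\le1\}$. Losses satisfy $\|\ell_t\|_*\le1$, and hence
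\[
 \reg(u)=\sum_{t=1}^T\ip{\ell_t}{w_t-u}\le 2T .
\]
The norm is \emph{adapted} to $\K$ if its unit ball in $V$ is $\frac12(\K-\K)$. In that case
\begin{equation}\label{eq:osc}
 \max_{x,y\in\K}\ip g{x-y}=2\|g\|_*,
\end{equation}
so the admissible losses are exactly those that vary by at most $2$ over $\K$. For example, the $L_1$ norm is adapted to $\Delta_d$. Throughout, $T\ge32$ and $0<\eps\le1$.

\paragraph{Inexact Online Mirror Descent.}
A regularizer is a lower semicontinuous convex function $R:\K\to\R\cup\{+\infty\}$ that is finite and continuously differentiable on a convex set $\Ko$ with $\ri\K\subseteq\Ko\subseteq\K$. For $w\in\Ko$ let $\D vw=R(v)-R(w)-\ip{\nabla R(w)}{v-w}$, with value $+\infty$ if $v\notin\K$. We assume that $\D vw\ge\frac12\|v-w\|^2$, and that for every $g$ the minimizer of $\ip g\cdot+R$ over $\K$ lies in $\Ko$.

Following \citet{SSKM}, points $w_1,\dots,w_{T+1}\in\Ko$ form an \emph{$\eps$-approximate trajectory} if $\phi_t(w_{t+1})\le\min_\K\phi_t+\eps$ for all $t$. With $w_1$ fixed, the \emph{worst-case regret} is the supremum of $\reg(u)$ over losses, $\eps$-approximate trajectories and $u\in\K$.

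We call $R$ \emph{Legendre} if $\Ko=\ri\K$. The minimizer $w'$ of $f=\ip g\cdot+\D\cdot w$ is then characterized by the first identity below, and satisfies the second:
\begin{equation}\label{eq:leg}
 \nabla R(w')=\nabla R(w)-g,\qquad f(v)=f(w')+\D v{w'}\quad\text{for all }v\in\K .
\end{equation}

\paragraph{Barrier Regularization.}
We study two families. The first is due to \citet{SSKM}.

\begin{definition}
For $\nu\ge1$, a \emph{$\nu$-barrier} on $\K\subseteq\Delta_d$ is a function $R(w)=\sum_i r(w^i)$ such that $x^{-\nu}\le r''(x)\le\kappa x^{-\nu}$ on $(0,1]$, for some $\kappa\ge1$.
\end{definition}

Taking the lower constant to be $1$ loses nothing, since $R$, $\eta$ and $\eps$ can be rescaled together. Negative entropy has $\nu=1$, Tsallis entropies have $1<\nu<2$, and the log-barrier has $\nu=2$. For this family we always use the $L_1$ norm, so by the Hahn--Banach theorem the losses may be taken in $[-1,1]^d$. We assume that $w_1=(1/d,\dots,1/d)\in\K$, and we let $\Ko$ consist of the points of $\K$ with positive coordinates. Exact steps stay in $\Ko$ because $r'(x)\to-\infty$ as $x\to0$.

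The second family consists of the $\vartheta$-self-concordant barriers for $\K$, taken within its affine hull. Write $\|z\|_w^2=\ip{\nabla^2R(w)z}{z}$. We use only the following standard properties \citep[Chapter~4]{Nes04}, valid for $w\in\ri\K$, $z\in V$ and $q=\|z\|_w$:
\begin{align}
 &\D{w+z}w\ge q-\log(1+q),\label{eq:sc1}\\
 &q<1\ \Longrightarrow\ w+z\in\ri\K\ \text{ and }\ \D{w+z}w\le-q-\log(1-q),\label{eq:sc2}\\
 &|\ip{\nabla R(w)}z|\le\sqrt\vartheta\,q.\label{eq:sc3}
\end{align}
If $w_1$ is the analytic center, that is, the minimizer of $R$, then also \citep[Proposition~2.3.2]{NN94}
\begin{equation}\label{eq:sc4}
 \D{u+(w_1-u)/T}{w_1}\le\vartheta\log T\qquad\text{for all }u\in\K .
\end{equation}
These barriers are Legendre, and we pair them with the adapted norm. Applying \eqref{eq:sc2} to $\pm z$ gives $\|z\|\le\|z\|_w$, so strong convexity holds automatically.

\paragraph{Additional notation.}
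Superscripts denote coordinates, and $e_i$ is the $i$th standard basis vector. We write $g(w)=\nabla R(w_1)-\nabla R(w)$. The constants $c,C>0$, and those hidden by $\lesssim$ and $\gtrsim$, depend only on $\nu$ and $\kappa$.

\section{General regularizers}\label{sec:general}

Our bounds are stated in terms of the following quantities.

\begin{definition}
For $w\in\Ko$ and $u\in\K$, the \emph{slack} and the \emph{lag} are
\[
 \sigma(w,u)=\inf_{s>0}\frac{\eps+\D{w+s(u-w)}{w}}{s},
 \qquad
 \Lambda(w,u)=\ip{g(w)}{u-w}-\D w{w_1}.
\]
For a nonempty compact set $U\subseteq\K$, let $\Lambda_U(w)=\max_{u\in U}\Lambda(w,u)$. The \emph{error modulus} is
\[
 \Gamma_U(\rho)=\sup\{\sigma(w,u):\ u\in U,\ w\in\Ko,\ \Lambda_U(w)\le\rho\},\qquad \Gamma=\Gamma_\K .
\]
\end{definition}

When $R(u)<\infty$, the three-point identity gives $\Lambda(w,u)=\D uw-\D u{w_1}$. Thus the lag measures how much farther from $u$ the learner is than at the start. The slack bounds the damage done by one inexact step that lands at $w$.

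\begin{theorem}\label{thm:ub}
For every regularizer, step size and loss sequence, every compact $U\subseteq\K$ and every $u\in U$, all $\eps$-approximate trajectories satisfy
\[
 \reg(u)\le\frac{\D u{w_1}}\eta+\frac{\eta T}2+\frac T\eta\,\Gamma_U(4\eta T).
\]
\end{theorem}

If $R$ is $\beta$-smooth then $\sigma(w,u)\le\|u-w\|\sqrt{2\beta\eps}+2\eps$, which recovers the smooth bound of \citet[Theorem~2]{SSKM}. The modulus also gives a lower bound, for each regularizer individually.

\begin{theorem}\label{thm:lb}
Let $R$ be Legendre and let the norm be adapted to $\K$. For every step size, the worst-case regret is at least
\[
 \frac T8\min\Bigl\{1,\ \frac{\Gamma(\eta T/8)}\eta\Bigr\}.
\]
\end{theorem}

Regret never exceeds $2T$. So the error terms in the two theorems agree, up to a constant factor and a factor of $32$ in the horizon. Both proofs are in Section~\ref{sec:analysis}.

\section{Barrier regularizers}

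\subsection{Adversarial losses}

For $\nu>1$, recall that $p=\nu/(\nu-1)$, and define
\begin{equation}\label{eq:H}
 H=\begin{cases}
 (\eta T)^p&\text{if }\nu\ge2,\ \text{ or if }\K=\Delta_d\text{ and }\eta T\ge d^{\nu-1},\\
 d^{\,p-2}(\eta T)^p&\text{otherwise.}
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:nu-ub}
Let $\K\subseteq\Delta_d$ be any compact convex set containing the uniform distribution. Let $R$ be a $\nu$-barrier with $\nu>1$, and let $\eta T\ge1$. For all losses in $[-1,1]^d$, all $\eps$-approximate trajectories and all $u\in\K$,
\[
 \reg(u)\le\frac{\D u{w_1}}\eta+\frac{\eta T}2+C\,\frac{T\sqrt{\eps H}}\eta .
\]
In particular, $\eps\le\eta^4/H$ is tolerated.
\end{theorem}

Compare this with \eqref{eq:old}, which is \citet[Theorem~6]{SSKM}. The tolerance grows by a factor of order at least $d^p$ in the first case of \eqref{eq:H}, and $d^2$ in the second. For the log-barrier it goes from $\eta^2/(dT)^2$ to $\eta^2/T^2$. For the $\frac12$-Tsallis entropy on the simplex it goes from $\eta/(dT)^3$ to $\eta/T^3$. The theorem also covers non-polyhedral sets and errors above the threshold. Its error term cannot be improved.

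\begin{theorem}\label{thm:nu-lb}
Let $R$ be any $\nu$-barrier with $\nu>1$. Let $d\ge2$ and $\eta T\ge Cd^{\nu-1}$, with $C$ sufficiently large. On $\K=\Delta_d$ there are losses, an $\eps$-approximate trajectory and a comparator $u\in\Ko$ with
\[
 \reg(u)\ge\frac{\D u{w_1}}\eta+c\min\Bigl\{T,\ \frac{T\sqrt{\eps H}}\eta\Bigr\},\qquad H=(\eta T)^p .
\]
If $\nu<2$, there is a segment $\K\subseteq\Delta_d$ through the uniform distribution on which the same holds with $H=d^{\,p-2}(\eta T)^p$.
\end{theorem}

The price $d^{p-2}$ of passing to a subset blows up as $\nu\downarrow1$. At $\nu=1$ the dimension moves into the exponent.

\begin{theorem}\label{thm:ent}
Let $R$ be the negative entropy and $d\ge2$.
\begin{enumerate}
\item[(a)] On every compact convex $\K\subseteq\Delta_d$ containing the uniform distribution, the bound of Theorem~\ref{thm:nu-ub} holds with $H=d\,e^{4d\eta T}$.
\item[(b)] There is a segment $\K\subseteq\Delta_d$ through the uniform distribution such that, whenever $\eta T\ge32$ and $\eps\ge e^{-d\eta T/64}$, some losses and some $\eps$-approximate trajectory give $\reg(w_1)\ge T/8$.
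\end{enumerate}
\end{theorem}

On the full simplex the exponent is of order $\eta T$ \citep[Theorems~4 and~5]{SSKM}. Linear constraints can therefore multiply the required number of digits of accuracy by a factor of order $d$.

We now leave the simplex and turn to self-concordant barriers.

\begin{theorem}\label{thm:sc}
Let $R$ be any $\vartheta$-self-concordant barrier for any compact convex set $\K$.
\begin{enumerate}
\item[(a)] If $\eta T\ge1$, then for all losses, all $\eps$-approximate trajectories and all $u\in\ri\K$,
\[
 \reg(u)\le\frac{\D u{w_1}}\eta+\frac{\eta T}2+6T^2\sqrt\eps .
\]
\item[(b)] If $w_1$ is the analytic center, then for every $\eta>0$ the worst-case regret is at least
$\min\{T/8,\ T^2\sqrt{\eps/\vartheta}/512\}$.
\end{enumerate}
\end{theorem}

Starting at the analytic center with $\eta=\sqrt{\vartheta\log T/T}$, part~(a) and \eqref{eq:sc4} give regret $O(\sqrt{\vartheta T\log T}+T^2\sqrt\eps)$ against all of $\K$. The factor $\sqrt\vartheta$ between (a) and (b) reflects real differences between barriers. The log-barrier on $\Delta_d$ attains (a) in every dimension, by Theorem~\ref{thm:nu-lb}. Multiples of a fixed barrier attain (b), because multiplying $R$ by $k$ multiplies $\vartheta$ by $k$ and has the same effect as dividing $\eta$ and $\eps$ by $k$.

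\subsection{Stochastic losses}

With i.i.d.\ losses, self-concordant barriers become more robust, on every domain.

\begin{theorem}\label{thm:sc-iid}
Let $R$ be a $\vartheta$-self-concordant barrier for $\K$, and let $w_1$ be its analytic center. Suppose that the losses are i.i.d.\ and that each $w_t$ is independent of $\ell_t$. If $\eps\le1/(64T^2)$, then every such $\eps$-approximate trajectory satisfies
\[
 \E[\reg(u)]\le\frac{2\vartheta\log T+1}\eta+\eta T+4\qquad\text{for all }u\in\K .
\]
\end{theorem}

The independence assumption holds whenever the solver does not see future losses. The exponent of $T$ is optimal at $\eta=\widetilde\Theta(T^{-1/2})$, by the stalling argument of \citet[Theorem~3]{SSKM}. Indeed, by strong convexity the iterate may stay at $w_1$ under any constant loss of norm $\min\{1,\sqrt{2\eps}/\eta\}$. By \eqref{eq:osc}, this loss or its negative then yields regret at least $T\min\{1,\sqrt{2\eps}/\eta\}$.

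Negative entropy on a polytope can fail completely, even when the loss distribution is a point mass.

\begin{theorem}\label{thm:const}
Let $m\ge32$, $d=4m+2$, and let $R$ be the negative entropy. There are a polygon $\K\subseteq\Delta_d$ containing the uniform distribution, a vector $\ell\in[-1,1]^d$ and a point $u\in\K$ with the following property. For all $\eta\le1$, all $T$ and all $\eps\ge2e^{-m/16}$, the losses $\ell_t=\ell$ admit an $\eps$-approximate trajectory that has at most one inexact step and satisfies $\reg(u)\ge T/130$.
\end{theorem}

The construction needs only $d=O(\log(2/\eps))$. In dimension of the same order, \citet[Theorem~8]{SSKM} obtained an excess term $\Omega(T\sqrt{\eta/\log(1/\eps)})$, and hence regret $\widetilde\Omega(T^{2/3})$.

\section{Analysis overview}\label{sec:analysis}

Sections~\ref{sec:slack} and~\ref{sec:ign} prove the two general theorems. Section~\ref{sec:nu} estimates the modulus of a $\nu$-barrier. The remaining proofs are in the appendices.

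\subsection{Slack and lag: Proof of Theorem~\ref{thm:ub}}\label{sec:slack}

\begin{lemma}\label{lem:step}
Let $w\in\Ko$ be an $\eps$-minimizer of $\phi_t$. For every $u\in\K$,
\[
 \Lambda(w,u)-\Lambda(w_t,u)\le\min\Bigl\{2\eta,\ \eta\ip{\ell_t}{u-w_t}+\frac{\eta^2}2\Bigr\}+\sigma(w,u).
\]
For the exact minimizer, the term $\sigma(w,u)$ can be dropped.
\end{lemma}

\begin{proof}
If $s>0$ and $v=w+s(u-w)\in\K$, then
\[
 -\eps\le\phi_t(v)-\phi_t(w)=s\ip{\nabla\phi_t(w)}{u-w}+\D vw .
\]
Hence $\ip{\nabla\phi_t(w)}{w-u}\le\sigma(w,u)$. For the exact minimizer this inner product is at most $0$. By the three-point identity,
\begin{align*}
 \Lambda(w,u)-\Lambda(w_t,u)&=\ip{\nabla R(w)-\nabla R(w_t)}{w-u}-\D w{w_t}\\
 &=\ip{\nabla\phi_t(w)}{w-u}+\bigl[\eta\ip{\ell_t}{u-w}-\D w{w_t}\bigr].
\end{align*}
The bracket is at most $2\eta$. It is also at most $\eta\ip{\ell_t}{u-w_t}+\eta\|w-w_t\|-\frac12\|w-w_t\|^2$, and the last two terms sum to at most $\eta^2/2$.
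\end{proof}

The slack is evaluated at the new point, whose lag is the quantity we want to bound. A continuity argument removes this circularity.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\gamma=\Gamma_U(4\eta T)$. If $\gamma\ge2\eta$, the claim follows from $\reg(u)\le2T$. So assume $\gamma<2\eta$. We show by induction that $\Lambda_U(w_t)\le4\eta(t-1)$ for $t\le T+1$. For $t=1$ both sides vanish.

Assume the bound for some $t\le T$, and let $w^+$ be the exact minimizer of $\phi_t$. Lemma~\ref{lem:step} gives $\Lambda_U(w^+)\le4\eta t-2\eta$. Suppose that $\Lambda_U(w_{t+1})>4\eta t$. Since $\Lambda_U$ is continuous on $\Ko$, some $w$ on the segment $[w^+,w_{t+1}]$ has $\Lambda_U(w)=4\eta t\le4\eta T$. Thus $\sigma(w,v)\le\gamma$ for all $v\in U$. By convexity $w$ is an $\eps$-minimizer of $\phi_t$, so Lemma~\ref{lem:step} gives
\[
 \Lambda_U(w)\le4\eta(t-1)+2\eta+\gamma<4\eta t,
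\]
a contradiction. This completes the induction.

Consequently $\sigma(w_{t+1},u)\le\gamma$ in every round. Summing Lemma~\ref{lem:step} yields
\[
 \eta\,\reg(u)\le-\Lambda(w_{T+1},u)+\eta^2T/2+T\gamma ,
\]
and $-\Lambda(w_{T+1},u)\le\D u{w_1}$.
\end{proof}

\subsection{Ignorable losses: Proof of Theorem~\ref{thm:lb}}\label{sec:ign}

In this subsection $R$ is Legendre. Call a vector $\xi$ \emph{ignorable} at $w\in\Ko$ if
\[
 \ip\xi{v-w}+\D vw\ge-\eps\qquad\text{for all }v\in\K .
\]
This says that an $\eps$-approximate trajectory may stay at $w$ when the loss is $\xi/\eta$. The ignorable vectors at $w$ form a convex set containing $0$.

\begin{lemma}\label{lem:dual}
For all $w\in\Ko$ and $u\in\K$, some $\xi$ ignorable at $w$ satisfies $\ip\xi{w-u}=\sigma(w,u)$.
\end{lemma}

\begin{proof}
For $z\in V$ let $S(z)=\inf_{\tau>0}\tau\,(\eps+\D{w+z/\tau}w)$. This function is nonnegative and positively homogeneous. It is finite because $w\in\ri\K$, and convex because the perspective of a convex function is jointly convex. By the Hahn--Banach theorem there is $\xi$ with $-\ip\xi z\le S(z)$ on $V$ and with equality at $z=u-w$. Now $S(u-w)=\sigma(w,u)$, and $S(z)\le\eps+\D{w+z}w$ shows that $\xi$ is ignorable.
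\end{proof}

The vector $\xi/\eta$ may be too large to be a loss, and after rescaling it may cause little regret. We get around this by moving to a point at which both signs are ignorable.

\begin{lemma}\label{lem:sym}
Let $\xi$ be ignorable at $w$, and let $w'$ minimize $\ip{\xi/2}\cdot+\D\cdot w$. Then $\xi/2$ and $-\xi/2$ are both ignorable at $w'$.
\end{lemma}

\begin{proof}
Put $\alpha=\ip{\xi/2}{w-w'}$ and $\beta=\D{w'}w$. Optimality of $w'$ gives $0\le\beta\le\alpha$. Ignorability, tested at $v=w'$, gives $2\alpha-\beta\le\eps$. Hence $\beta\le\eps$. By \eqref{eq:leg}, $\D v{w'}=\ip{\xi/2}{v-w}+\D vw+\alpha-\beta$. Therefore
\begin{align*}
 \ip{\xi/2}{v-w'}+\D v{w'}&=\ip\xi{v-w}+\D vw+2\alpha-\beta\ge-\eps,\\
 -\ip{\xi/2}{v-w'}+\D v{w'}&=\D vw-\beta\ge-\eps.\qedhere
\end{align*}
\end{proof}

Next we record the cost of moving the iterate. Fix a loss $a$ and a comparator $u$, and let
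\[
 M(\tau)=\min_{v\in\K}\{\tau\ip a{v-u}+\D v{w_1}\}.
\]
The function $M$ is concave and $M(0)=0$. Exact steps from $x_0=w_1$ under the constant loss $a$ visit points $x_k$ with $g(x_k)=k\eta a$. By \eqref{eq:leg}, $x_k$ attains $M(k\eta)$. Hence $M((k+1)\eta)\le M(k\eta)+\eta\ip a{x_k-u}$, and so
\begin{equation}\label{eq:move}
 \sum_{k=0}^{n-1}\ip a{x_k-u}\ge\frac{M(\eta n)}\eta .
\end{equation}

\begin{lemma}[Round trip]\label{lem:trip}
Let $n\ge1$ be an integer, let $\|g(w)\|_*\le\eta n$, and let $\xi$ be ignorable at $w$ with $\|\xi\|_*\le\eta$. The norm need not be adapted.
\begin{enumerate}
\item[(a)] If $T\ge2n$, some losses and $\eps$-approximate trajectory give $\reg(u)\ge(T-2n)\ip\xi{w-u}/\eta$ for all $u\in\K$.
\item[(b)] If $T\ge3n$, $u\in\Ko$ and $\|g(u)\|_*\le\eta n$, some losses and $\eps$-approximate trajectory give
\[
 \reg(u)\ge\D u{w_1}/\eta+(T-3n)\ip\xi{w-u}/\eta .
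\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the loss $a=g(w)/(\eta n)$ for $n$ exact steps, which lead from $x_0=w_1$ to $x_n=w$. Then use the loss $\xi/\eta$ for $T-2n$ rounds while staying at $w$. Finally use $-a$ for $n$ exact steps, which retrace the path to $w_1$. The first and last phases together cost the comparator nothing. They cost the learner
\[
 \sum_{k=0}^{n-1}\ip a{x_k}-\sum_{k=1}^{n}\ip a{x_k}=\frac{\ip{g(w)}{w_1-w}}{\eta n}\ge0,
\]
by monotonicity of $\nabla R$. The middle phase gives the claim.

(b) Run (a) for $T-n$ rounds, ending at $w_1$. Then take $n$ exact steps with the loss $a=g(u)/(\eta n)$. For this loss $M(\eta n)$ is attained at $v=u$ and equals $\D u{w_1}$. Apply \eqref{eq:move}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $u\in\K$ and $w\in\Ko$ with $\Lambda_\K(w)\le\eta T/8$. Write $\sigma=\sigma(w,u)$, $G=\|g(w)\|_*$ and $n=\lceil T/8\rceil$. It suffices to produce regret at least $\frac T8\min\{1,\sigma/\eta\}$ against some comparator.

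\emph{Case 1: $G>\eta n$.} The affine function $\Lambda(w,\cdot)$ is at most $G$ on $\K$, and by \eqref{eq:osc} it varies by $2G$. So $\Lambda(w,u')\le-G$ for some $u'\in\K$. Take the loss $a=g(w)/G$ and the comparator $u'$. Then $M(G)$ is attained at $w$ and equals $-\Lambda(w,u')\ge G$. Concavity gives $M(\eta n)\ge\eta n$. By \eqref{eq:move}, $n$ rounds of the loss $a$ followed by zero losses yield regret at least $n\ge T/8$.

\emph{Case 2: $G\le\eta n$.} The vector from Lemma~\ref{lem:dual} has norm at least $\sigma/2$. Scale it down to an ignorable $\xi$ with $\|\xi\|_*=\min\{\sigma/2,2\eta\}$, and take $w'$ from Lemma~\ref{lem:sym}. Then $g(w')=g(w)+\xi/2$ has norm at most $\eta(n+1)$. By \eqref{eq:osc}, some sign and some $u'\in\K$ satisfy
\[
 \ip{\pm\xi/2}{w'-u'}\ge\|\xi\|_*/2=\min\{\sigma/4,\eta\}.
\]
Apply Lemma~\ref{lem:trip}(a) at $w'$, with $n+1$ in place of $n$. Since $T-2(n+1)\ge T/2$, the regret is at least $\frac T2\min\{\sigma/(4\eta),1\}$.
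\end{proof}

\subsection{Non-entropy barriers: Proof of Theorem~\ref{thm:nu-ub}}\label{sec:nu}

For $x\in[0,1]$ and $y\in(0,1]$, the formula $\Dr xy=\int_y^x(x-z)r''(z)\,dz$ gives
\begin{align}
 \Dr xy&\le\kappa2^{\nu-1}(x-y)^2y^{-\nu}&&\text{if }x\ge y/2,\label{eq:s1}\\
 \Dr xy&\ge\tfrac12(x-y)^2(4y)^{-\nu}&&\text{if }x\le4y,\label{eq:s2}\\
 \Dr xy&\ge2^{-\nu-1}xy^{1-\nu}&&\text{if }x\ge4y,\label{eq:s3}\\
 \Dr xy&\le r'(x)-r'(y)\le\kappa y^{1-\nu}/(\nu-1)&&\text{if }x\ge y\text{ and }\nu>1.\label{eq:s4}
\end{align}
For \eqref{eq:s3}, keep only the part of the integral over $[y,2y]$. Define
\[
 Q(w,v)=\sum_i(v^i-w^i)^2(w^i)^{-\nu}.
\]
For $s\le1/2$, each coordinate of $w+s(v-w)$ is at least half that of $w$. So \eqref{eq:s1} gives $\D{w+s(v-w)}w\lesssim s^2Q(w,v)$. Choosing $s=\frac12\sqrt{\eps/H}$ shows that, for any $\nu\ge1$ and any $H\ge1$,
\begin{equation}\label{eq:Q}
 Q(w,v)\lesssim H\quad\Longrightarrow\quad\sigma(w,v)\lesssim\sqrt{\eps H}.
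\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nu-ub}]
Let $L=\eta T\ge1$. We may assume $\D u{w_1}\le2L$, since otherwise the bound exceeds $2T$. With $v_i=(w_1+e_i)/2$, choose
\[
 U=\begin{cases}
 \{u\}&\text{if }\nu\ge2,\\
 \{u,v_1,\dots,v_d\}&\text{if }\nu<2,\ \K=\Delta_d\text{ and }L\ge d^{\nu-1},\\
 \{u,w_1\}&\text{otherwise.}
 \end{cases}
\]
Using \eqref{eq:s4} on coordinate $i$ and \eqref{eq:s1} on the others gives $\D{v_i}{w_1}\lesssim d^{\nu-1}$. So in every case $\D v{w_1}\lesssim L$ for all $v\in U$. Now let $w\in\Ko$ satisfy $\Lambda_U(w)\le4L$. Then
\begin{equation}\label{eq:DL}
 \D vw\lesssim L\qquad\text{for all }v\in U .
\end{equation}
By Theorem~\ref{thm:ub} and \eqref{eq:Q}, it remains to prove $Q(w,v)\lesssim H$ for each $v\in U$.

Put $N_i=(w^i)^{1-\nu}$, $a_i=v^iN_i$ and $I=\{i:v^i>4w^i\}$. By \eqref{eq:s2} and \eqref{eq:DL}, the coordinates outside $I$ contribute $\lesssim L$ to $Q(w,v)$. A coordinate in $I$ contributes at most $(v^i)^2(w^i)^{-\nu}=a_i^2N_i^{p-2}$. Together with \eqref{eq:s3} and \eqref{eq:DL}, this gives
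\begin{equation}\label{eq:Q2}
 Q(w,v)\lesssim L+\sum_{i\in I}a_i^2N_i^{p-2},\qquad\sum_{i\in I}a_i\lesssim L .
\end{equation}

If $\nu\ge2$, then $1<p\le2$. Since $N_i\ge a_i$, the first sum in \eqref{eq:Q2} is at most $\sum_{i\in I}a_i^p\lesssim L^p$, as required.

If $\nu<2$, then $p>2$ and we need an upper bound on $N_i$. For each $i$, some point of $U$ has $i$th coordinate at least $\mu$, where $\mu=1/2$ for the second choice of $U$ and $\mu=1/d$ for the third. If $w^i>\mu/4$, then $N_i\le(4/\mu)^{\nu-1}\le4/\mu$. Otherwise \eqref{eq:s3} and \eqref{eq:DL}, applied to that point, give $\mu N_i\lesssim L$. In both cases $N_i\lesssim L/\mu$. So \eqref{eq:Q2} yields $Q(w,v)\lesssim L^2(L/\mu)^{p-2}\lesssim H$.
\end{proof}

\section{Discussion}

The cost of inexact updates is governed by the losses that an approximate solver may ignore at the points an adversary can reach. For Legendre regularizers and losses of bounded range, this description is tight up to a constant rescaling of the horizon. It gives the optimal tolerance for $\nu$-barriers with $\nu>1$, the order of the exponent for negative entropy on subsets of the simplex, and the threshold $T^{-3}$ for self-concordant barriers.

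Some questions remain. Theorem~\ref{thm:ub} allows steps that land on the boundary of $\K$, while Theorem~\ref{thm:lb} does not, because such steps cannot be retraced. We have not determined the constant in the exponent of Theorem~\ref{thm:ent}. We also lack a general characterization for i.i.d.\ losses, where Theorems~\ref{thm:sc-iid} and~\ref{thm:const} show that regularizers behave very differently.

\begin{thebibliography}{99}
\small
\bibitem[Abernethy et~al.(2008)]{AHR08} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.
\bibitem[Beck and Teboulle(2003)]{BT03} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3), 2003.
\bibitem[Choi et~al.(2023)]{Choi23} W.~Choi, M.-S.~Lee, and S.-B.~Yun. Inexact online proximal mirror descent for time-varying composite optimization. arXiv preprint, 2023.
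\bibitem[De~Marchi et~al.(2026)]{DMT26} A.~De~Marchi, Y.~Malitsky, and A.~B.~Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.
\bibitem[Dick et~al.(2014)]{Dick14} T.~Dick, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. In \emph{ICML}, 2014.
\bibitem[Dixit et~al.(2019)]{Dixit19} R.~Dixit, A.~S.~Bedi, R.~Tripathi, and K.~Rajawat. Online learning with inexact proximal online gradient descent algorithms. \emph{IEEE Transactions on Signal Processing}, 67(5), 2019.
\bibitem[Gatmiry and Mhammedi(2023)]{GM23} K.~Gatmiry and Z.~Mhammedi. Projection-free online convex optimization via efficient Newton iterations. In \emph{NeurIPS}, 2023.
\bibitem[Hiriart-Urruty and Lemar\'echal(1993)]{HL93} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.
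\bibitem[Manoj and Patel(2026)]{MP26} N.~S.~Manoj and K.~K.~Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.
\bibitem[Nemirovsky and Yudin(1983)]{NY83} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2004)]{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov and Nemirovskii(1994)]{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Schlisselberg et~al.(2026)]{SSKM} O.~Schlisselberg, U.~Sherman, T.~Koren, and Y.~Mansour. The hidden cost of approximation in online mirror descent. In \emph{COLT}, PMLR 336:5785--5827, 2026. arXiv:2511.22283.
\bibitem[Schmidt et~al.(2011)]{Schmidt11} M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{NeurIPS}, 2011.
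\bibitem[Yang and Toh(2021)]{YT21} L.~Yang and K.-C.~Toh. Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria. arXiv:2109.05690, 2021.
\end{thebibliography}

\appendix

\section*{Appendix Structure}
Appendix~\ref{app:nu} proves the lower bounds for $\nu>1$. Appendix~\ref{app:ent} treats negative entropy with adversarial losses. Appendix~\ref{app:sc} proves both theorems on self-concordant barriers, and Appendix~\ref{app:const} gives the construction with a constant loss.

\section{Proof of Theorem~\ref{thm:nu-lb}}\label{app:nu}

Let $L=\eta T$, $n=\lceil T/8\rceil$ and $c_0=(\nu-1)/(32\kappa)$. Then $\eta n\ge L/8$ and $T-3n\ge T/2$. On both domains below, $\Ko=\ri\K$, so $R$ is Legendre.

\begin{lemma}\label{lem:coord}
If $w^1=y$ and $0\le b\le2^{-\nu-1}\min\{y^{1-\nu},\sqrt{\eps y^{-\nu}}\}$, then $-be_1$ is ignorable at $w$.
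\end{lemma}

\begin{proof}
Since $\D vw\ge\Dr{v^1}y$, it suffices to show $\Dr xy-b(x-y)\ge-\eps$ for $x\in[0,1]$. If $x\ge4y$, the left side is nonnegative by \eqref{eq:s3}. If $x\le4y$, it is at least $-b^2(4y)^\nu/2\ge-\eps$ by \eqref{eq:s2}.
\end{proof}

\subsection{The simplex}

Define $y$ by $y^{1-\nu}=c_0L$. Since $L\ge Cd^{\nu-1}$ with $C$ large, $y\le1/(2d)$. Let
\[
 w=\Bigl(y,\frac{1-y}{d-1},\dots,\frac{1-y}{d-1}\Bigr),\qquad u=\frac{w_1+e_1}2 .
\]
Constant vectors vanish on $V$. Hence $g(w)=(r'(w^2)-r'(y))e_1$ and $g(u)=-(r'(u^1)-r'(\frac1{2d}))e_1$. By \eqref{eq:s4}, both have norm at most $\kappa y^{1-\nu}/(\nu-1)=L/32\le\eta n$. Set
\[
 \xi=-be_1,\qquad b=2^{-\nu-1}\min\{\eta,\ y^{1-\nu},\ \sqrt{\eps y^{-\nu}}\}\gtrsim\min\{\eta,\sqrt{\eps L^p}\}.
\]
The estimate uses $y^{1-\nu}\ge c_0\eta$ and $y^{-\nu}=(c_0L)^p$. By Lemma~\ref{lem:coord}, $\xi$ is ignorable at $w$. Also $\|\xi\|_*\le\eta$ and $\ip\xi{w-u}=b(u^1-y)\ge b/2$. Lemma~\ref{lem:trip}(b) gives
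\[
 \reg(u)-\frac{\D u{w_1}}\eta\ge\frac{Tb}{4\eta}\gtrsim\min\Bigl\{T,\frac{T\sqrt{\eps L^p}}\eta\Bigr\}.
\]

\subsection{The segment}\label{app:seg}

Let $k=\lfloor(d-2)/2\rfloor$. Define $z\in\R^d$ by $z^1=-1$ and $z^2=1$, followed by $k$ entries $\frac12$, then $k$ entries $-\frac12$, and a final $0$ if $d$ is odd. The entries sum to zero, and $\|z\|_1=2+k\ge d/2$. Let
\[
 \K=\{w_1+xz/d:\ |x|\le1\}\subseteq\Delta_d .
\]
Here $\|g\|_*=|\ip gz|/\|z\|_1$.

For $0<y\le1/(2d)$, let $w\in\K$ be the point with $w^1=y$. Its other coordinates are at least $1/(2d)$ and lie within $1/d$ of $1/d$. Thus $|r'(w^j)-r'(1/d)|\le\kappa(2d)^\nu/d$ for $j\ge2$. For any $\nu\ge1$ and any $\xi=-be_1$ with $b\ge0$, we obtain
\begin{equation}\label{eq:seg}
 \|g(w)\|_*\le\frac2d\bigl(r'(1/d)-r'(y)\bigr)+\kappa2^\nu d^{\nu-1},\qquad
 \|\xi\|_*\le\frac{2b}d,\qquad
 \ip\xi{w-w_1}\ge\frac b{2d}.
\end{equation}

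Now define $y$ by $y^{1-\nu}=c_0dL$. For $C$ large, $y\le1/(2d)$, and \eqref{eq:s4} and \eqref{eq:seg} give $\|g(w)\|_*\le L/16+L/16\le\eta n$. Take
\[
 b=2^{-\nu-1}\min\{\eta d,\ y^{1-\nu},\ \sqrt{\eps y^{-\nu}}\}\gtrsim\min\{\eta d,\sqrt{\eps(dL)^p}\}.
\]
Then $\xi$ is ignorable at $w$ by Lemma~\ref{lem:coord}, and $\|\xi\|_*\le\eta$. Apply Lemma~\ref{lem:trip}(a) with $u=w_1$, for which $\D u{w_1}=0$. This gives
\[
 \reg(w_1)\ge\frac{Tb}{4d\eta}\gtrsim\min\Bigl\{T,\frac{T\sqrt{\eps\,d^{\,p-2}L^p}}\eta\Bigr\},
\]
which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ent}}\label{app:ent}

Here $\nu=\kappa=1$ and $\Dr xy=x\log(x/y)-x+y$.

\paragraph{Part (a).}
Take $U=\{u,w_1\}$ and suppose $\Lambda_U(w)\le4\eta T$. For every $i$,
\[
 \frac1d\log\frac1{dw^i}-\frac1d\le\Dr{1/d}{w^i}\le\D{w_1}w=\Lambda(w,w_1)\le4\eta T .
\]
Hence $1/w^i\le d\,e^{4d\eta T+1}$. Since $\|v-w\|_2^2\le2$ on the simplex, $Q(w,v)\le2d\,e^{4d\eta T+1}$ for $v\in U$. Now apply \eqref{eq:Q} and Theorem~\ref{thm:ub}.

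\paragraph{Part (b).}
Use the segment of Appendix~\ref{app:seg}, with $y=e^{-d\eta T/32}/d\le1/(2d)$ and $b=\eta d/2$. By \eqref{eq:seg},
\[
 \|g(w)\|_*\le\eta T/16+2\le\eta T/8,\qquad\|\xi\|_*\le\eta,\qquad\ip\xi{w-w_1}\ge\eta/4 .
\]
The minimum of $\Dr xy-b(x-y)$ over $x\ge0$ is attained at $x=ye^b$ and equals $-y(e^b-1-b)$. Since $T\ge32$, we have $ye^b\le e^{-d\eta T/64}\le\eps$. So $\xi$ is ignorable at $w$. Lemma~\ref{lem:trip}(a) with $n=\lceil T/8\rceil$ gives $\reg(w_1)\ge\frac T2\cdot\frac14$.\qed

\section{Self-concordant barriers}\label{app:sc}

\begin{lemma}\label{lem:sc-slack}
Let $q=\|u-w\|_w$. Then $\sigma(w,u)\ge q\sqrt\eps/4$. If $\eps\le1/4$, then also
\[
 \sigma(w,u)\le2q\sqrt\eps\le4\sqrt\eps\,\bigl(\D uw+\tfrac12\bigr).
\]
\end{lemma}

\begin{proof}
If $u=w$ then $\sigma(w,u)=q=0$, so assume $q>0$. Let $\omega(\tau)=\tau-\log(1+\tau)$, and recall that $\omega(\tau)\ge\tau^2/(2+2\tau)$. By \eqref{eq:sc1}, $\sigma(w,u)\ge q\inf_{\tau>0}(\eps+\omega(\tau))/\tau$. For $\tau\le1$ the ratio is at least $\eps/\tau+\tau/4\ge\sqrt\eps$. For $\tau\ge1$ it is at least $1/4\ge\sqrt\eps/4$.

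For the upper bound, take $s=\sqrt\eps/q$ in the definition of $\sigma$. Then use \eqref{eq:sc2} and the inequality $-\tau-\log(1-\tau)\le\tau^2$ for $0\le\tau\le1/2$. Finally, \eqref{eq:sc1} and $\log(1+q)\le(1+q)/2$ give $q\le2\D uw+1$.
\end{proof}

The slack is thus at most an affine function of the potential. As a result, the errors act as a discount factor.

\begin{lemma}\label{lem:disc}
Let $\delta=4\sqrt\eps<1$. For every $\eps$-approximate trajectory and every $u\in\ri\K$,
\[
 \sum_{t=1}^T(1-\delta)^{t-1}\ip{\ell_t}{w_t-u}\le\frac{\D u{w_1}+\delta T/2}\eta+\frac{\eta T}2 .
\]
\end{lemma}

\begin{proof}
Let $Z_t=\D u{w_t}+\frac12$. Lemmas~\ref{lem:step} and~\ref{lem:sc-slack} give
\[
 \eta\ip{\ell_t}{w_t-u}\le Z_t-(1-\delta)Z_{t+1}+\eta^2/2 .
\]
Multiply by $(1-\delta)^{t-1}$ and sum over $t$. The $Z$ terms telescope to $Z_1-(1-\delta)^TZ_{T+1}$, which is at most $Z_1-\frac12(1-\delta T)$.
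\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
(a) If $\eps\ge1/16$, the bound exceeds $2T$. Otherwise apply Lemma~\ref{lem:disc}. Since $0\le1-(1-\delta)^{t-1}\le\delta(t-1)$, removing the weights costs at most $\sum_t2\delta(t-1)\le\delta T^2$. Since $\eta T\ge1$, we also have $\delta T/(2\eta)\le\delta T^2/2$. These two terms total $6T^2\sqrt\eps$.

(b) Given $\rho>0$, use \eqref{eq:leg} to choose $w$ with $\|g(w)\|_*=\rho/2$. Then $\Lambda_\K(w)\le\rho$. By \eqref{eq:osc} there are $x,y\in\K$ with $\ip{g(w)}{x-y}=\rho$. As $w_1$ is the analytic center, $g(w)=-\nabla R(w)$, so \eqref{eq:sc3} gives $\|x-y\|_w\ge\rho/\sqrt\vartheta$. Hence $\|u-w\|_w\ge\rho/(2\sqrt\vartheta)$ for some $u\in\{x,y\}$. Lemma~\ref{lem:sc-slack} now shows that $\Gamma(\rho)\ge\rho\sqrt{\eps/\vartheta}/8$. Apply Theorem~\ref{thm:lb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc-iid}]
Let $\bar\ell=\E\ell_1$, and let $u^*$ minimize $\ip{\bar\ell}\cdot$ over $\K$. Put $\gamma_t=\E\ip{\bar\ell}{w_t-u^*}\ge0$ and $v=u^*+(w_1-u^*)/T$. By independence, $\E\ip{\ell_t}{w_t-v}\ge\gamma_t-2/T$.

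Here $\delta T\le1/2$, so all weights in Lemma~\ref{lem:disc} lie in $[\frac12,1]$. Apply that lemma to $v$, take expectations and use \eqref{eq:sc4}:
\[
 \frac12\sum_{t=1}^T\gamma_t-2\le\frac{\vartheta\log T+1/4}\eta+\frac{\eta T}2 .
\]
The claim follows because $\E[\reg(u)]\le\sum_t\gamma_t$ for every $u\in\K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

In the instance below, the exact trajectory passes exponentially close to an edge that does not contain the optimum. One error pushes it so close to that edge that it cannot reach the optimum in the remaining time.

\subsection{Polytope definition}

For real $x,y$, put $h=4(x-y)$. Let $w(x,y)\in\R^d$ have $m$ copies of each of the four numbers $(1\pm x)/d$ and $(1\pm y)/d$, and one copy of each of $(1\pm h)/d$. These coordinates sum to $1$. Let
\[
 \K=\{w(x,y):\ |x|,|y|,|h|\le1\},\qquad w_1=w(0,0),\qquad u=w(1,1).
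\]
Let $\ell$ equal $\mp1$ on the coordinates $(1\pm x)/d$, equal $\mp\frac18$ on the coordinates $(1\pm y)/d$, and vanish on the last two. Then
\[
 \ip\ell{w(x,y)}=-\frac{2m}d\Bigl(x+\frac y8\Bigr).
\]
The negative entropy is Legendre on $\K$. Its partial derivatives in $x$ and $y$ are $\frac{2m}dA$ and $\frac{2m}dB$, where
\[
 A=\artanh x+\lambda,\qquad B=\artanh y-\lambda,\qquad\lambda=\frac4m\artanh h .
\]
Initially $A=B=0$. By \eqref{eq:leg}, an exact step increases $A$ by $\eta$ and $B$ by $\eta/8$.

\subsection{Analysis}

\paragraph{Step 1: a point with $B\le1/4$ has regret at least $1/130$ per round.}
If $h\ge1/2$, then $y=x-h/4\le7/8$. If $h<1/2$, then $\lambda<1/4$ because $m\ge32$, so $y=\tanh(B+\lambda)\le\tanh(1/2)<7/8$. In both cases
\[
 \ip\ell{w(x,y)-u}\ge\frac{2m}d\cdot\frac{1-y}8\ge\frac{32}{65}\cdot\frac1{64}=\frac1{130}.
\]
It therefore suffices to keep $B\le1/4$ in every round.

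\paragraph{Step 2: the exact trajectory approaches the edge $h=1$.}
Let $n=\lceil1/\eta\rceil$, so that $\tau=\eta n\in[1,2]$. Take the first $n-1$ steps exactly. Then $w_1,\dots,w_n$ have $B\le1/4$, which finishes the proof if $T\le n$.

Otherwise let $w^+=w(x,y)$ be the exact minimizer of $\phi_n$. It has $A=\tau$ and $B=\tau/8$. If $\lambda\le1/8$, then $x\ge\tanh(7/8)>0.7$ and $y\le\tanh(3/8)<0.375$. This would give $h>1$, which is impossible. So $\lambda>1/8$, that is, $\artanh h>m/32$. Consequently
\[
 1-h\le2e^{-m/16}\le\eps .
\]
Also $y=\tanh(B+\lambda)>0$, and $y\le7/8$ by Step~1.

\paragraph{Step 3: one error.}
For $0\le\theta<1-h$, let $w'=w(x,y-\theta/4)$. Its value of $h$ is $h+\theta$, so $w'\in\ri\K$. By \eqref{eq:leg}, and because relative entropy is at most the $\chi^2$-divergence,
\begin{align*}
 \phi_n(w')-\phi_n(w^+)=\D{w'}{w^+}
 &\le\frac{\theta^2}d\Bigl(\frac1{1-h}+\frac1{1+h}\Bigr)+\frac{m\theta^2}{16d}\Bigl(\frac1{1-y}+\frac1{1+y}\Bigr)\\
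 &\le\frac{2\theta}d+\frac{9\theta^2}{64}\le\theta\le\eps .
\end{align*}
So every such $w'$ is a valid choice of $w_{n+1}$. As $\theta\uparrow1-h$, its value of $B$ tends to $-\infty$. Choose $\theta$ so that $B\le-\eta T/8$, and take all later steps exactly. Then $B\le0$ in all remaining rounds, and Step~1 gives $\reg(u)\ge T/130$.\qed

\end{document}
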